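# Moment Conditions for Generic Logit Mixture Models with Fixed Effects: An Exact Count and a Sharp Bound on the Panel Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the static binary choice panel model with fixed effects when the errors follow a location mixture of $Q$ logistic distributions. We prove that, for almost every mixture, every nonzero slope and almost every value of the regressors, $T$ time periods deliver exactly $\max\{2^T-TQ-1,0\}$ linearly independent moment conditions that are free of the fixed effects. This confirms a formula suggested by Honoré and Weidner. For such mixtures, with a nonzero slope and bounded, continuously distributed regressors, the count gives a sharp threshold for estimation. If $2^T\le TQ+1$, no estimator of the slope is locally uniformly root-$n$ consistent, even when the mixture is known. If $2^T\ge TQ+2$ and the mixture is known, a local GMM estimator attains that rate for an open and dense set of fixed effect distributions. About twice as many periods identify the slope and an unknown $Q$-component mixture globally, provided the fixed effects have infinite support.

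## 1 Introduction

This paper asks how rich the error distribution in a binary choice panel model can be if fixed effects are to be eliminated with a given number of time periods $T$. We answer this for generic finite mixtures of logistic distributions with a common scale. Such a mixture arises when the logit index contains an omitted transitory shock with finitely many values. It allows for skewed and multimodal errors.

For logistic errors, two periods suffice to eliminate the fixed effects (Rasch, 1960). Chamberlain (2010) showed that, with two periods and under regularity conditions, no other distribution permits regular root-$n$ estimation. Longer panels allow more. Johnson (2004) and Davezies, D'Haultfœuille and Mugnier (2023) obtain moment conditions when the odds are a sum of $T-1$ exponentials. These are instances of functional differencing (Bonhomme, 2012).

Our starting point is Section 4.1 of Honoré and Weidner (2023), henceforth HW. They give a moment function for two logistic components and $T=3$. They also report numerical evidence that 3, 6, 10 and 18 components can be handled for $T=4,5,6,7$. They suggest that $Q$ components leave $2^T-TQ-1$ moment conditions, and they leave open both the derivation and the question of identification.

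That there are *at least* this many moment conditions follows from the polynomial argument of Dobronyi, Gu and Kim (2021). The difficulty is to show that there are no others, since bounds of this type can be strict. For the model with heterogeneous time trends, HW find 126 moment conditions where the bound gives 86. For the logit AR(1) model, equality was proved by Kruiniger (2020), Dobronyi, Gu and Kim (2021) and Dano (2023). We are not aware of a corresponding result for mixtures.

Let
$$T_Q=\min\{T:\ 2^T\ge TQ+2\},$$
so that $T_Q=\log_2Q+\log_2\log_2Q+O(1)$ for large $Q$. We obtain three results. All of them require a nonzero slope and exclude a closed null set of mixtures. The second and third also require bounded, continuously distributed regressors.

1. The formula of HW is exact for all $T$ and $Q$, at almost every regressor value. In particular, there is no moment condition when $T<T_Q$.
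2. When $T<T_Q$, no method estimates the slope at the root-$n$ rate uniformly over a neighborhood of the true model, even if the mixture is known.
3. For an open and dense set of fixed effect distributions, $T_Q$ periods allow local root-$n$ estimation when the mixture is known, and $T_Q+1$ periods do so when only $Q$ is known. With $2T_Q+2$ periods, identification is global for every fixed effect distribution with infinite support.

To prove the count, we move the exponentiated indices to the complex roots of unity. The problem then splits into $T$ blocks, each of which concerns binary words up to rotation. This settles the case of prime $T$. For composite $T$ the blocks have unequal sizes, and we construct a perturbation that moves conditions between them. Two ideas are borrowed. Degenerating a rational curve to a tree of lines is a classical method for maximal rank problems (e.g. Hirschowitz, 1981). Covering the binary cube by rotating a list of neighboring words is the idea behind single-track Gray codes (see Schwartz and Etzion, 1999).

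Section 2 states the count. Section 3 proves it for prime $T$, and Section 4 treats general $T$. Section 5 discusses identification and estimation, and Section 6 concludes. Longer proofs are in the appendix.

## 2 Moment conditions for mixtures of logits

### 2.1 Model and moment conditions

We observe $n$ independent draws of $Y\in\{0,1\}^T$ and $X\in\mathbb R^{K\times T}$. The fixed effect $A\in\mathbb R$ has an unrestricted conditional distribution $G(\cdot\mid x)$. Given $X=x$ and $A=\alpha$, the outcome probabilities are
$$f(y\mid x,\alpha;\theta)=\prod_{t=1}^T F_\eta(x_t'\beta+\alpha)^{y_t}\,[1-F_\eta(x_t'\beta+\alpha)]^{1-y_t},\qquad F_\eta(u)=\sum_{q=1}^Q w_q\,\Lambda(u-\mu_q),$$
where $\Lambda(u)=1/(1+e^{-u})$ and $\theta=(\beta,\eta)$. The common scale is absorbed into $\beta$ and the location into $A$. Thus $\eta=(w,\mu)$ lies in
$$\mathcal H_Q=\Big\{w_q>0,\ \ \textstyle\sum_q w_q=1,\ \ 0=\mu_1<\dots<\mu_Q\Big\},$$
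which we view as an open subset of $\mathbb R^{2Q-2}$.

Write $\mathbf f(x,\alpha;\theta)$ for the vector of the $2^T$ probabilities. A moment function $m\in\mathbb R^{2^T}$ is *valid* at $(x,\theta)$ if $m'\mathbf f(x,\alpha;\theta)=0$ for all $\alpha$. The valid moment functions form a linear space $\mathcal M_T(x,\theta)$.

### 2.2 Lower bound on the number of moment conditions

We identify $m$ with the polynomial $P(p)=\sum_y m(y)\prod_t p_t^{y_t}(1-p_t)^{1-y_t}$. This polynomial is multi-affine, that is, affine in each $p_t$, and $P(y)=m(y)$. Define
$$a=e^{-\alpha},\qquad z_t=e^{-x_t'\beta},\qquad c_q=-e^{-\mu_q},\qquad \phi(a)=\sum_{q=1}^Q\frac{w_q}{1-a/c_q}=\frac{N(a)}{D(a)},$$
with $D(a)=\prod_q(1-a/c_q)$. The polynomials $N$ and $D$ are coprime, and $\deg N<\deg D=Q$.

Let $\Gamma(a)=(\phi(z_1a),\dots,\phi(z_Ta))$. Since $F_\eta(x_t'\beta+\alpha)=\phi(z_ta)$, we have
$$m'\mathbf f(x,\alpha;\theta)=P(\Gamma(a))=\frac{\psi(a)}{\prod_tD(z_ta)}\tag{1}$$
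for a polynomial $\psi$ of degree at most $TQ$. Let $C=C_T(x,\theta)$ be the $(TQ+1)\times2^T$ matrix that maps $m$ to the coefficients of $\psi$. Its null space is $\mathcal M_T(x,\theta)$, so
$$\dim\mathcal M_T(x,\theta)\ \ge\ 2^T-TQ-1\qquad\text{for all }x,\theta.\tag{2}$$

### 2.3 The exact number of moment conditions

**Theorem 1.** *For each $Q\ge1$ there is an open set $\mathcal H_Q^*\subset\mathcal H_Q$, whose complement has Lebesgue measure zero, with the following property. For all $\eta\in\mathcal H_Q^*$, all $\beta\neq0$, all $T\ge1$ and almost all $x\in\mathbb R^{K\times T}$,*
$$\dim\mathcal M_T(x,\theta)=\max\{2^T-TQ-1,\ 0\}.$$

Since $(2^T-2)/T$ is increasing, this number is positive exactly when $T\ge T_Q$. The table gives the largest feasible $Q$ for each $T$. In particular, the values found by HW cannot be improved for generic mixtures.

| $T$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
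|---|---|---|---|---|---|---|---|---|---|---|---|
| Largest $Q$ | 1 | 2 | 3 | 6 | 10 | 18 | 31 | 56 | 102 | 186 | 341 |
| Moment conditions at that $Q$ | 1 | 1 | 3 | 1 | 3 | 1 | 7 | 7 | 3 | 1 | 3 |

For $T\ge T_Q$, define the polynomial version of the projection in Bonhomme (2012),
$$\Pi_T(x,\theta)=\det(CC')\,I-C'\operatorname{adj}(CC')\,C.\tag{3}$$
This symmetric matrix is analytic in $(x,\theta)$, and its columns are valid moment functions. They span $\mathcal M_T(x,\theta)$ whenever $C$ has full row rank. Under the conditions of Theorem 1, this holds for almost all $x$.

## 3 Counting the moment conditions when $T$ is prime

### 3.1 Reduction to residues

Write $\partial_t$ for $\partial/\partial p_t$. Since $\partial_tP$ does not depend on $p_t$, we can define
$$R_{qt}(P)=\partial_tP\Big(\big(\phi(c_qz_s/z_t)\big)_{s\ne t}\Big).$$

**Lemma 1.** *If the $TQ$ numbers $c_q/z_t$ are distinct, then $P$ is valid if and only if $P(0)=0$ and $R_{qt}(P)=0$ for all $q,t$.*

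*Proof.* The rational function $P(\Gamma(a))$ tends to $P(0)$ as $a\to\infty$. Its only possible poles are the points $c_q/z_t$, where only coordinate $t$ of $\Gamma$ is singular. Such a pole is at most simple, with residue $-(w_qc_q/z_t)R_{qt}(P)$. A rational function that has no poles and vanishes at infinity is zero. ∎

Let $U$ be the space of complex multi-affine polynomials with $P(0)=0$, so $\dim U=2^T-1$. We now allow complex $w_q$ and nonzero complex $c_q,z_t$. Terms with $w_q=0$ are omitted from $\phi$, but their functionals $R_{qt}$ are kept. We call $(w,c,z)$ a *configuration* if all the $R_{qt}$ are defined.

Let $r(T,Q)$ be the largest rank on $U$ of these $TQ$ functionals over all configurations. Any limit of such systems has rank at most $r(T,Q)$. Also, $r(T,Q)$ is nondecreasing in $Q$, because a component with zero weight can always be added.

**Proposition 1.** $r(T,Q)=\min\{TQ,\ 2^T-1\}$ *for all $T,Q\ge1$.*

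The appendix deduces Theorem 1 from this proposition. The inequality "$\le$" and the case $T=1$ are immediate, so let $T\ge2$.

### 3.2 Cyclic configurations and necklaces

In Sections 3 and 4 we index time by $t\in\mathbb Z/T\mathbb Z$. Let $\omega=e^{2\pi\mathrm i/T}$, and let $\sigma$ be the rotation $(\sigma p)_t=p_{t-1}$. Then $U$ is the direct sum of the *blocks*
$$U_j=\{P\in U:\ P(\sigma p)=\omega^jP(p)\},\qquad j\in\mathbb Z/T\mathbb Z,$$
and we write $P=\sum_jP_j$ accordingly.

Call a configuration *cyclic* if $z_t=\omega^t$. In that case $R_{qt}$ is evaluated at the image under $\sigma^t$ of the point used for $R_{q0}$. Differentiating $P_j(\sigma^tp)=\omega^{jt}P_j(p)$ with respect to $p_0$ gives
$$R_{qt}(P)=\sum_j\omega^{jt}R_{q0}(P_j).\tag{4}$$
By Fourier inversion, the rank of a cyclic configuration is the sum over $j$ of the rank of $R_{10},\dots,R_{Q0}$ on $U_j$.

A *necklace* is a rotation class of nonzero words in $\{0,1\}^T$. Its *period* $k$ is its number of elements, and it is *aperiodic* if $k=T$. For $k\mid T$, let $\nu_k$ be the number of necklaces of period $k$. These numbers do not depend on $T$, and they satisfy $\sum_{k\mid T}k\nu_k=2^T-1$. The first six are $1,1,2,3,6,9$.

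A necklace of period $k$ is *admissible for $j$* if $T\mid jk$. A polynomial in $U_j$ vanishes on inadmissible necklaces, and its value at one word of each admissible necklace can be chosen freely. Evaluations at these words are therefore a basis of the dual of $U_j$, and
$$d_j:=\dim U_j=\sum_{k\mid T}\nu_k\,\mathbf 1\{T\mid jk\}.$$

A *tree of size $M$* is a list $y^0=0,y^1,\dots,y^M\in\mathbb C^T$ in which each $y^q$, $q\ge1$, differs in exactly one coordinate from a rotation of an earlier point. The next lemma shows that every tree can be imitated by a cyclic configuration. Its proof is in the appendix.

**Lemma 2.** *Take a tree of size $M$, and let $g^1,\dots,g^L$ be rotations of its points. There is a sequence of cyclic configurations with $M$ components, and of numbers $u_1,\dots,u_L$, along which*

*(i) $\Gamma(u_i)\to g^i$ for each $i$;*

*(ii) $R_{10},\dots,R_{M0}$ converge, and on each $U_j$ their limits have the same span as the evaluations at $y^1,\dots,y^M$.*

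### 3.3 Verifying the count

Represent each necklace by its lexicographically largest word. The *parent* of a representative is obtained by changing its last 1 into a 0. The following fact is familiar from constructions of de Bruijn sequences.

**Lemma 3.** *The parent of a representative is either the zero word or the representative of an aperiodic necklace.*

*Proof.* Number the letters $1,\dots,T$. Let the last 1 of $y$ be in position $k$, and suppose the parent $y'$ is nonzero. Then $k>1$ and $y'$ starts with 1. A rotation of $y'$ starting in position $i\ge k$ starts with 0, so it is smaller than $y'$. For $1<i<k$, the rotation starts with
$$y_i\cdots y_{k-1}0\ <\ y_i\cdots y_k\ \le\ y_1\cdots y_{k-i+1},$$
and the last word is a prefix of $y'$. Hence $y'$ is strictly larger than all its nontrivial rotations. ∎

Aperiodic necklaces are admissible for every $j$. By Lemma 3, the representatives admissible for $j$, ordered by their number of ones, form a tree of size $d_j$. Truncate or extend it to size $Q$. By Lemma 2, some cyclic configuration has rank $\min\{Q,d_j\}$ on $U_j$.

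This configuration may depend on $j$. However, each rank condition says that some minor is a nonzero rational function of $(w,c)$, and finitely many such functions are simultaneously nonzero at some point. Therefore
$$r(T,Q)\ \ge\ \sum_j\min\{Q,d_j\}.\tag{5}$$
Since $\nu_T\le d_j\le d_0$, this proves Proposition 1 when $Q\le\nu_T$ or $Q\ge d_0$. For prime $T$ we have $d_0=\nu_T+1$, so every $Q$ is covered.

For example, when $T=3$ the necklaces are 100, 110 and 111, and $(d_0,d_1,d_2)=(3,2,2)$. For $Q=1,2,3$ the ranks are $3,6,7$, which leaves $4,1,0$ moment conditions.

## 4 Counting the moment conditions for general $T$

### 4.1 A lemma for moving conditions between blocks

For composite $T$, the bound (5) can fall short. When $T=Q=4$, the blocks have dimensions $(5,3,4,3)$, and (5) gives 14 instead of 15. We need to move a condition from a small block to the large one. The next lemma uses $L$ pairs of components to move $h_j$ conditions from block $j$ to block $j-1$, for all $j$ at once.

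**Lemma 4.** *Let $2L\le Q$ and $h_j\in\{0,\dots,L\}$ for $j\in\mathbb Z/T\mathbb Z$. For each $j$, choose a tree of size at most $Q-2L$ and rotations $g^1,\dots,g^L$ of its points. These choices may depend on $j$. Let $\rho_j$ be the rank on $U_j$ of the evaluations at the points of the tree, together with*
$$\partial_0P(g^i)\ \ (1\le i\le L),\qquad \partial_1P(g^i)\ \ (h_j<i\le L),\qquad \partial_0\partial_1P(g^i)\ \ (1\le i\le h_{j+1}).\tag{6}$$
*Then $r(T,Q)\ge\sum_j\rho_j$.*

*Proof. Step 1: a common configuration.* Extend the trees to size $M=Q-2L$. Consider cyclic configurations with $M$ components, together with numbers $u_1,\dots,u_L$. By Lemma 2, for each $j$ there is a choice for which $R_{10},\dots,R_{M0}$ and the functionals (6), with $\Gamma(u_i)$ in place of $g^i$, have rank at least $\rho_j$ on $U_j$.

The minors are rational in $(w,c,u)$, so one choice works for all $j$. We can also require that the orbits of the $c_q$ and the $u_i$ under multiplication by $\omega$ are pairwise disjoint. Fix such a choice, and from now on set $g^i=\Gamma(u_i)$.

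*Step 2: perturbation.* Let $\kappa_1,\dots,\kappa_L$ be arbitrary. Change the indices to $z_t=\omega^t+\epsilon$. For each $i$, add a component at $u_i$ with weight $\epsilon\kappa_i(1-\omega)/\omega$, and a component at $\omega u_i$ with weight zero. For small $\epsilon\neq0$ this is a configuration with $Q$ components.

As $\epsilon\to0$, the new terms of $\phi$ vanish at every argument that stays away from the $u_i$. The only arguments that approach $u_i$ are $\omega u_iz_t/z_{t+1}$. These occur in coordinate $t$ of the functional for the component $\omega u_i$ and period $t+1$. Since $z_{t+1}-\omega z_t=\epsilon(1-\omega)$, the new term there equals $\kappa_iz_{t+1}/\omega$, which tends to $\kappa_i\omega^t$.

The functionals of the old components thus converge to their cyclic values. Those of the new components converge to
$$\partial_tP(\sigma^tg^i)\qquad\text{and}\qquad\partial_{t+1}P(\sigma^tg^i)+\kappa_i\,\omega^t\,\partial_t\partial_{t+1}P(\sigma^tg^i).$$
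By Fourier inversion in $t$, as in (4), the limiting system is equivalent to
$$R_{q0}(P_j),\qquad\partial_0P_j(g^i),\qquad\partial_1P_j(g^i)+\kappa_i\,\partial_0\partial_1P_{j-1}(g^i),\tag{7}$$
for all $q\le M$, $i\le L$ and $j$. Hence (7) has rank at most $r(T,Q)$ for every $\kappa$.

*Step 3: rescaling.* Let $\bar h$ be the mean of the $h_j$. The numbers $\bar h-h_j$ sum to zero, so there are real $\lambda_j$ with $\lambda_j-\lambda_{j-1}=\bar h-h_j$. For $\tau>0$, set $\kappa_i=\tau^{\bar h-i+1/2}$ and replace $P_j$ by $\tau^{\lambda_j}P_j$. The replacement does not change the rank.

In the last functional of (7), the second term is now scaled by $\tau^{h_j-i+1/2}$ relative to the first. Normalize each functional and let $\tau\to\infty$. The first term survives if $i>h_j$, and the second survives if $i\le h_j$. The limit is block diagonal, and its block $j$ is the system from Step 1. ∎

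### 4.2 Balancing the blocks

With trees of size $Q-2L$, block $j$ receives $n_j=Q-h_j+h_{j+1}$ functionals, and $\sum_jn_j=TQ$. We want
$$n_j\le d_j\ \text{ for all }j,\qquad\text{or}\qquad n_j\ge d_j\ \text{ for all }j.\tag{8}$$
Let $\bar d=(2^T-1)/T$, and write $\{\cdot\}$ for the fractional part. Define
$$H_j=\sum_{k\mid T}\nu_k\,\{-jk/T\},\qquad h_j=\lfloor H_j\rfloor,\qquad L=\lfloor H_1\rfloor.\tag{9}$$
Comparing term by term gives $H_{j+1}-H_j=d_j-\bar d$ and $0\le H_j\le H_1=d_0-\bar d$. The integer $n_j-d_j$ therefore differs from $Q-\bar d$ by less than one, which implies (8).

It remains to find trees with $\rho_j=\min\{n_j,d_j\}$. The appendix does this and completes the proof of Proposition 1. The cases $T=4$ and $T=6$ use separately chosen $h_j$.

## 5 Identification and estimation

Let $(\beta_0,\eta_0,G_0)$ be the true values, and let $Q$ be known.

**Assumption 1.** *$X$ is bounded and has a Lebesgue density on $\mathbb R^{K\times T}$, $\beta_0\ne0$, and $\eta_0\in\mathcal H_Q^*$.*

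We hold the distribution of $X$ fixed. The distance between $G$ and $\tilde G$ is $\mathbb E\|G(\cdot\mid X)-\tilde G(\cdot\mid X)\|_{TV}$.

### 5.1 Impossibility of root-$n$ estimation when $T<T_Q$

**Theorem 2.** *Let Assumption 1 hold, let $T<T_Q$, and let $G_0(\cdot\mid X)$ have infinite support almost surely. Then there is a sequence $(\beta_n,G_n)\to(\beta_0,G_0)$ with $\sqrt n\,\|\beta_n-\beta_0\|\to\infty$ such that the total variation distance between the distributions of the sample under $(\beta_n,\eta_0,G_n)$ and under $(\beta_0,\eta_0,G_0)$ tends to zero.*

An estimator that is root-$n$ consistent at $(\beta_0,G_0)$ therefore fails to be so along this sequence. Distributions with infinite support are dense, so uniform root-$n$ consistency is impossible on every open set of pairs $(\beta,G)$.

The theorem concerns rates, and it does not rule out point identification. The step from the absence of moment conditions to the absence of information follows the reasoning of Chamberlain (2010).

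### 5.2 Identification when $T\ge T_Q$

Let $\mathbf m(y,x,\theta)$ be column $y$ of the matrix in (3), and let
$$J(x)=\mathbb E\left[\frac{\partial\,\mathbf m(Y,x,\theta_0)}{\partial\theta'}\,\Big|\,X=x\right].$$
We say that $\theta$ is *identified to first order* if $\mathbb E[J(X)'J(X)]$ is nonsingular. When $\eta_0$ is known, we use the same term for $\beta$ and keep only the corresponding columns of $J$.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $T\ge T_Q$ and $\eta_0$ is known, then $\beta$ is identified to first order for an open and dense set of $G_0$.*

*(ii) If $T\ge T_Q+1$, then $\theta$ is identified to first order for an open and dense set of $G_0$.*

*(iii) Let $T\ge2T_Q+2$, and let $G_0(\cdot\mid X)$ have infinite support almost surely. Then $\theta$ is identified to first order. Moreover, $\theta_0$ is the only $\theta\in\mathbb R^K\times\mathcal H_Q$ such that, almost surely, $\mathbb E[m(Y)\mid X]=0$ for all $m\in\mathcal M_T(X,\theta)$.*

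The extra period in (ii) is needed when $Q=2$. Up to scale, the single three-period moment function of HW depends on the two mixture parameters only through $(w_1e^{\mu_2}+w_2)/(w_1+w_2e^{\mu_2})$.

**Corollary 1.** *Let Assumption 1 hold, and suppose that the parameter being estimated is identified to first order. Then there are a finite vector of monomials $Z(x)$ and a closed ball around the true value with the following property. The minimizer over the ball of $\|\sum_iZ(X_i)\otimes\mathbf m(Y_i,X_i,\theta)\|$ is asymptotically normal, and it is root-$n$ consistent uniformly over a neighborhood of the true parameter and of $G_0$.*

*In case (iii), for a suitable $Z$, the ball can be replaced by any compact subset of $(\mathbb R^K\setminus\{0\})\times\mathcal H_Q^*$ that has $\theta_0$ in its interior.*

Together with Theorem 2, this shows that $T_Q$ is the exact threshold for locally uniform root-$n$ estimation with a known generic mixture.

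### 5.3 Dynamic models

Theorem 1 also restricts the model with index $x_t'\beta+\gamma y_{t-1}+\alpha$. Let $\eta\in\mathcal H_Q^*$, $\beta\ne0$ and $T<T_Q$. At $\gamma=0$, there are $x$ and $2^T$ values of $\alpha$ whose probability vectors are linearly independent. Their determinant is analytic in $(\gamma,x)$. For all but countably many $\gamma$, there is thus no moment condition at almost any $x$.

On the other hand, the probabilities have a common denominator of degree $(2T-1)Q$ in $a$, and $2^T>(2T-1)Q+1$ at $T=T_Q+2$. For generic parameters, the first panel length with a moment condition therefore lies between $T_Q$ and $T_Q+2$.

## 6 Conclusion

For generic mixtures, a nonzero slope and continuously distributed regressors, $T$ periods eliminate the fixed effects from a mixture of up to $\lfloor(2^T-2)/T\rfloor$ logistic distributions, and no more. With bounded regressors, the same bound limits locally uniform root-$n$ estimation by any method.

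Several questions remain. We have not shown that the exceptional set of mixtures is empty, and we have not determined the exact count in the dynamic model. Assumption 1 excludes discrete regressors. Finally, our results do not say how precise the estimators are when $Q$ is close to its upper limit.

## A Appendix: Proofs of main text results

### A.1 Proof of Lemma 2

We construct the components one at a time. We also construct marked points $v_0,\dots,v_M$ such that $\Gamma(v_q)$ is defined and arbitrarily close to $y^q$. Start with $\phi=0$ and $v_0=1$. In a cyclic configuration, $\Gamma(\omega^{-1}v)=\sigma\Gamma(v)$.

Suppose $q-1$ components have been constructed. Write $y^q=\sigma^sy^{q'}+\delta e_k$, where $q'<q$, $\delta\ne0$ and $e_k$ is a unit vector. Choose $v$ close to $\omega^{-s}v_{q'}$, so that $\Gamma(v)$ is close to $\sigma^sy^{q'}$. We can do so in such a way that the orbit $\{\omega^tv\}$ contains no earlier pole or marked point. For small $\tau>0$, put
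$$c_q=\omega^kv,\qquad w_q=\delta\tau,\qquad v_q=(1-\tau)v.$$
The new term $w_q/(1-a/c_q)$ equals $\delta$ at $a=\omega^kv_q$. As $\tau\to0$, it tends to zero uniformly away from $c_q$. Hence $\Gamma(v_q)$ is close to $y^q$, while the earlier marked values and functionals change arbitrarily little.

The new functional $R_{q0}$ is close to $P\mapsto\partial_0P(\sigma^{-k}y^q)$. On $U_j$ this equals
$$\omega^{-jk}\,\delta^{-1}\big[P(y^q)-\omega^{js}P(y^{q'})\big].$$
These expressions are triangular in the evaluations, and $P(y^0)=0$. This gives (ii). For (i), take each $u_i$ to be a marked point times a power of $\omega$. ∎

### A.2 Proof of Proposition 1 for composite $T$

By (5) we may assume $Q>\nu_T$. We first treat $T\ge8$ and $(T,Q)=(6,10)$.

For $T\ge8$, use (9). For $(6,10)$, take $L=1$ and $h=(0,1,0,0,0,1)$. Then $n=(11,9,10,10,11,9)$ and $d=(13,9,11,10,11,9)$, so (8) holds.

**Stems.** We choose $L$ distinct words of length $T-3$, which we call stems.

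- For $T=6$, take 110.
- For $T=8$, we have $L=3$. Take 11100, 11110 and 11101.
- For $T\ge9$, take words consisting of 1110 followed by a concatenation of the pieces 0, 10 and 110.

In the last case there are enough stems. For $T=9,\dots,14$ their number is $2,4,7,13,24,44$. Each further term is the sum of the previous three, so the number grows by a factor of at least $3/2$ per period. For $T=9,10,12$, formula (9) gives $L=2,4,9$. For $T\ge14$, Burnside's formula for the number $d_0$ of necklaces gives
$$L\le d_0-\bar d=\frac1T\sum_{s=1}^{T-1}\big(2^{\gcd(s,T)}-1\big)\le\frac{2^{T/2}}T+2^{T/3}.$$
The right side is below 35 at $T=14$, and it grows by a factor of at most $\sqrt2$ per period.

For each stem $s$, call the necklaces of $s100$, $s010$ and $s110$ *reserved*. We use three facts.

(a) The words $s000,s100,s010,s110$ are representatives. They are aperiodic, except for 110110 and 11101110, which are admissible exactly for even $j$. Indeed, each of the others ends in 0 and starts with its unique longest run of ones.

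(b) The necklace of $s111$ is aperiodic and not reserved. It has a unique longest cyclic run of ones, and that run is longer than any run in a reserved necklace.

(c) A representative with a reserved parent is reserved. To see this, note that a representative containing a 0 must end in 0. Changing a trailing 0 of a reserved word into a 1 therefore gives a representative only when $s100$ becomes $s110$.

**The tree for block $j$.** List first the unreserved aperiodic representatives, ordered by their number of ones. Then list the unreserved periodic representatives that are admissible for $j$. By Lemma 3 and (c), this is a tree.

For the $i$th stem $s$, let $g^i$ be the rotation of $s000$ that puts the two letters after the stem in coordinates 0 and 1. Write $[y]$ for evaluation at $y$. Modulo $[s000]$ and up to a nonzero factor, the three types of functional in (6) are
$$[s100],\qquad[s010],\qquad[s110]-[s100]-[s010].$$
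The first type is always present. For each stem, extend the tree as follows.

- Append $s010$ if neither of the other two types is present. This word is adjacent to $s000$.
- Append $s110$ if it is admissible and at most one of the other two types is present. This word is adjacent to $s111$, whose necklace is in the tree by (b).

If $s110$ is inadmissible, then $[s110]=0$, $T\in\{6,8\}$ and $j$ is odd. In that case $h_{j+1}\le h_j$. For $T=6$ this holds by inspection, and for $T=8$ it holds because $d_j=\nu_8<\bar d$. The last two types are then never both present.

In every case, the evaluations on the extended tree and the functionals (6) together form a basis of the dual of $U_j$. If the tree has size greater than $Q-2L$, truncate it to that size. There are at most $\nu_T-2L<Q-2L$ unreserved aperiodic necklaces, so all the words $s000$ remain. Hence $\rho_j=\min\{n_j,d_j\}$. Lemma 4 and (8) now give $r(T,Q)\ge\min\{TQ,2^T-1\}$.

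The remaining cases are $T=4$ with $Q\ge4$, and $T=6$ with $Q\ge11$. By monotonicity in $Q$, it suffices to obtain $\rho_j=d_j$ for all $j$ at $(4,4)$ and at $(6,11)$.

**The case $(T,Q)=(4,4)$.** Take $L=1$ and $h=(0,1,0,0)$. For every $j$, use the tree $(0,0,1,0),(0,0,1,2)$ and $g^1=(0,0,1,2)$.

Suppose $P\in U_j$ is annihilated by all the functionals in Lemma 4. The two evaluations eliminate the coefficients of $p_2$, $p_2p_3$ and their rotations. Let $b_2,b_3,b_4$ be the coefficients of $p_0p_2$, $p_0p_2p_3$ and $p_0p_1p_2p_3$, which determine all the others. Then $\partial_0P(g^1)=b_2+2b_3$.

For odd $j$, symmetry forces $b_2=b_4=0$, so $P=0$. For even $j$, we also have $\partial_1P(g^1)=\pm2(b_2+b_3)$, so $b_2=b_3=0$. For $j=2$, symmetry forces $b_4=0$. For $j=0$, we use $\partial_0\partial_1P(g^1)=2b_4$. Thus $P=0$ in every block.

**The case $(T,Q)=(6,11)$.** Take $L=2$ and $h=(0,2,0,0,0,0)$. The table gives trees of size 7. Brackets mark the letters that are rotated into coordinates 0 and 1. The last column lists words whose evaluations lie in the span of (6) and the evaluations on the tree.

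| $j$ | Tree | $g^1,\ g^2$ | Further words |
|---|---|---|---|
| 0 | 100000, 100100, 110100, 110110, 111110, 111111, 101000 | 11[01]00, 101[00]0 | 110000, 111000, 111100, 101100, 101010, 101110 |
| 2, 4 | 100000, 110000, 111000, 110100, 110010, 111100, 111110 | 10[00]00, 1101[00] | 101000, 100100, 110110, 110101 |
| 1, 3, 5 | 100000, 110000, 101000, 111000, 110100, 111100, 111110 | 101[00]0, 1110[00] | 101100, 111010, and for $j=3$ also 101010 |

Each row contains a word from every necklace that is admissible for $j$. Hence $\rho_j=d_j$. ∎

### A.3 Proof of Theorem 1

Let $T\in\{T_Q-1,T_Q\}$. In the monomial basis of $U$, the minors of $(R_{qt})$ are polynomials in $w$ with coefficients rational in $(c,z)$. By Proposition 1, some maximal minor is not identically zero. It is therefore nonzero at a real point with $w_q>0$, $c_q<0$, $z_t>0$ and distinct $c_q/z_t$.

A common rescaling of the $w_q$ only rescales the columns. A common rescaling of the $c_q$ changes nothing. After relabeling the components, we may thus assume that $\eta\in\mathcal H_Q$. By Lemma 1, $C_T$ has rank $\min\{2^T,TQ+1\}$ at this point.

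Let $\mathcal H_Q^*$ be the set of $\eta$ for which, at each of the two values of $T$, this rank is attained for some positive $z$. The minors of $C_T$ are polynomials in $(w,e^\mu,z)$. Hence $\mathcal H_Q^*$ is open and has a null complement. For $\eta\in\mathcal H_Q^*$ and $\beta\ne0$, the rank is attained for almost all $x$.

The claim for $T<T_Q-1$ follows because a valid moment function stays valid when periods are added. For $T>T_Q$ we use the following fact:
$$\text{if }C_T\text{ has full row rank, then so does }C_{T+1}\text{, for every }x_{T+1}.\tag{10}$$
To prove it, write $N_z(a)=N(za)$ and $D_z(a)=D(za)$ with $z=z_{T+1}$. The attainable numerators in (1) are $\psi_1N_z+\psi_2D_z$, where $\psi_1,\psi_2$ are arbitrary of degree at most $TQ$. Given $\psi$ of degree at most $(T+1)Q$, coprimality yields $\psi_1$ of degree less than $Q$ such that $D_z$ divides $\psi-\psi_1N_z$. The quotient has degree at most $TQ$. ∎

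### A.4 Proof of Theorem 2

Write $\mathbf f_b=\mathbf f(x,\alpha;b,\eta_0)$, and define
$$V_b(x)=\int\mathbf f_b\,\mathbf f_{\beta_0}'\,dG_0(\alpha\mid x),\qquad\lambda_b(x)=V_b(x)^{-1}\int(\mathbf f_{\beta_0}-\mathbf f_b)\,dG_0(\alpha\mid x).$$
By Theorem 1 and (1), for almost all $x$ and every $m\ne0$, the function $m'\mathbf f_{\beta_0}$ has finitely many zeros in $\alpha$. Hence $V_{\beta_0}(x)$ is positive definite, and $\lambda_b(x)\to0$ as $b\to\beta_0$. Let $B_b$ be the set of $x$ where $V_b$ is singular or $\|\lambda_b\|_\infty>1$. Then $\Pr(X\in B_b)\to0$.

For $x\notin B_b$, set $dG_b=(1+\mathbf f_{\beta_0}'\lambda_b)\,dG_0$. This measure is nonnegative, and $\int\mathbf f_b\,dG_b=\int\mathbf f_{\beta_0}\,dG_0$. Summing the entries shows that it has mass one. For $x\in B_b$, set $G_b=G_0$. By dominated convergence, $G_b\to G_0$.

The two models give the same distribution of $Y$ for $x\notin B_b$. Since $F_\eta'\le\min\{F_\eta,1-F_\eta\}$ and $X$ is bounded, $\log f$ is Lipschitz in $b$, uniformly in $(y,x,\alpha)$. The squared Hellinger distance for one observation is therefore at most a constant times
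$$\|b-\beta_0\|^2\Pr(X\in B_b)=o(\|b-\beta_0\|^2).$$
Let $\sqrt n\,\|\beta_n-\beta_0\|$ diverge slowly enough that $n$ times this bound tends to zero, and put $G_n=G_{\beta_n}$. Then the Hellinger distance between the samples tends to zero, and so does the total variation distance. ∎

### A.5 Proof of Theorem 3

Here $F,\phi,N,D,z$ refer to $\theta_0$, and a dot denotes the derivative in a direction $\dot\theta$. Differentiating $\Pi_T\mathbf f=0$ gives
$$J(x)\dot\theta=\dot\Pi_T\int\mathbf f\,dG_0=-\Pi_T\int\dot{\mathbf f}\,dG_0.$$
Thus $J$ is continuous and affine in $G_0$, and nonsingularity of $\mathbb E[J'J]$ is an open condition. Along the segment from any $G_0$ to the point mass at zero, $\det\mathbb E[J'J]$ is a polynomial. For density in (i) and (ii), it therefore suffices to treat that point mass.

For the point mass, suppose that $J(X)\dot\theta=0$ almost surely. Then $\Pi_T\dot{\mathbf f}(x,0)=0$ on a set of positive measure, and by analyticity for all $x$. Whenever $C_T$ has full row rank, every $P\in\mathcal M_T(x,\theta_0)$ thus satisfies
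$$\sum_t\partial_tP(\Gamma(1))\,\dot\Gamma_t=0,\qquad\dot\Gamma_t:=\dot F(x_t'\beta_0)+F'(x_t'\beta_0)\,x_t'\dot\beta.\tag{11}$$
We must show that $\dot\theta=0$.

**Part (i).** Here $\dot F=0$. Consider multi-affine $P$, with coefficients rational in the ratios $z_t/z_1$, such that $P(\phi(z_1),\dots,\phi(z_T))$ vanishes identically in $z$. The count behind (2), carried out over the field of these coefficients, shows that a nonzero such $P$ exists. It is valid wherever its coefficients are defined.

Choose $P$ of lowest degree. It is not constant, and any nonzero $\partial_tP$ has lower degree. Hence some $\partial_tP(\Gamma(1))$ is a nonzero rational function of $z$. After clearing denominators, (11) becomes
$$\sum_t\pi_t(z)\,x_t'\dot\beta=0,$$
with polynomials $\pi_t$ that are not all zero.

This identity extends to complex $x$. If $\xi'\beta_0\in\mathbb Z$, adding $2\pi\mathrm i\,\xi$ to $x_t$ leaves $z$ unchanged, so $\pi_t(z)\,\xi'\dot\beta=0$. Such vectors $\xi$ span $\mathbb R^K$, and hence $\dot\beta=0$.

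**Two tools.** Put $S=T_Q\ge2$, and fix $x_1,\dots,x_S$ such that $C_S$ has full row rank. Let $\mathcal P$ be the space of polynomials of degree at most $SQ$. Choose multi-affine $P_\psi$ in $S$ variables, linear in $\psi\in\mathcal P$, whose numerator in (1) is $\psi$. For any $x_{S+1}=\xi$, with $u=\xi'\beta_0$ and $z=e^{-u}$,
$$P_{\psi N_z}-p_{S+1}P_{\psi D_z}\in\mathcal M_{S+1}(x,\theta_0)\qquad\text{if }\deg\psi\le(S-1)Q.\tag{12}$$
By (10), full row rank holds for all values of $\xi$ and of any later regressors.

The second tool is a *divisor rule*. Take a family of nonzero polynomials whose pairwise least common multiples have degree at most $2Q$. If a linear functional on $\mathcal P$ annihilates the multiples of each member, then it annihilates the multiples of their greatest common divisor.

To see this for two members $E_1,E_2$, note that their multiples in $\mathcal P$ span a space of dimension
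$$SQ+1-\deg E_1-\deg E_2+\deg\operatorname{lcm}(E_1,E_2)=SQ+1-\deg\gcd(E_1,E_2).$$
The general case follows by iteration.

**Part (ii).** Define $\ell(\psi)=\sum_{t\le S}\partial_tP_\psi(\Gamma(1))\dot\Gamma_t$ and $E_z=N_z-\phi(z)D_z$. Applying (11) to (12) gives
$$\ell(\psi E_z)=\dot\Gamma_{S+1}\,\psi(1)\,D(z)\Big/\prod_{t\le S}D(z_t).\tag{13}$$
The polynomial $E_z$ has degree $Q$. It has a simple root at $a=1$, because $E_z'(1)=zD(z)\phi'(z)\neq0$. A root $a_0$ common to all $E_z$ satisfies $\phi(a_0z)\equiv\phi(z)$, and differentiating at $z=0$ gives $a_0=1$.

By (13), $\ell$ annihilates the multiples of each $(a-1)E_z$. By the divisor rule, it annihilates the multiples of $(a-1)^2$. Hence $\ell(\psi)$ is a linear combination of $\psi(1)$ and $\psi'(1)$. Taking $\psi=1$ in (13), and using $F'(u)=-z\phi'(z)$, we obtain a constant $\lambda$ with
$$\dot F(u)+F'(u)\,\xi'\dot\beta=\lambda F'(u)\qquad\text{for all }\xi.$$
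The linear function $\xi'\dot\beta$ is thus a rational function of $e^{\xi'\beta_0}$, which forces $\dot\beta=0$. What remains is
$$\sum_q\big[\dot w_q\Lambda(u-\mu_q)-w_q(\dot\mu_q+\lambda)\Lambda'(u-\mu_q)\big]=0.$$
The double poles give $\dot\mu_q=-\lambda$ for all $q$, and the simple poles then give $\dot w=0$. Since $\dot\mu_1=0$, we conclude that $\dot\theta=0$.

**Part (iii).** Split the first $2S+2$ periods into two halves. Almost surely, the matrix $C_{S+1}$ at $\theta_0$ has full row rank for each half. At such $x$ we have the following.

*Claim. If $P$ depends on the first half, and $\mathbb E[P(Y)\tilde P(Y)\mid X=x]=0$ for every $\tilde P$ depending on the second half, then $P\in\mathcal M_{S+1}(x,\theta_0)$.*

Indeed, we can choose $\tilde P$ with the same numerator $\psi$ as $P$. The expectation is then the integral of $\psi(a)^2$ divided by a positive function. The support is infinite, so $\psi=0$.

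For first-order identification, suppose that $J(X)\dot\theta=0$ almost surely. Let $P$ correspond to a column of $\Pi_{S+1}(x,\theta)$. Differentiating $P(\Gamma)=0$ with respect to $\theta$ shows that, for $m=P\tilde P$,
$$m'\dot{\mathbf f}=-\dot P(\Gamma)\,\tilde P(\Gamma).$$
Since $m$ is valid, the left side integrates to zero. By the claim, $\dot P$ is valid. Hence $\Pi_{S+1}\dot{\mathbf f}(x,0)=0$ on a set of positive measure, and the proof of (ii) gives $\dot\theta=0$.

For global identification, let $\theta=(\beta,\eta)$ satisfy the conditional moment conditions. If $P\in\mathcal M_{S+1}(x,\theta)$, then $P\tilde P\in\mathcal M_T(x,\theta)$. The claim gives $\mathcal M_{S+1}(x,\theta)\subset\mathcal M_{S+1}(x,\theta_0)$. By (2) and Theorem 1, these spaces are equal. Hence $\Pi_{S+1}(x,\theta_0)\,\mathbf f(x,0;\theta)=0$ on a set of positive measure, and so for all $x$.

Now let $\ell(\psi)=P_\psi\big((F_\eta(x_t'\beta))_{t\le S}\big)$. For $\psi=\prod_{t\le S}D_{z_t}$, the polynomial $P_\psi-1$ is valid at $\theta_0$, so $\ell(\psi)=1$. In particular $\ell\ne0$. By (12), $\ell$ annihilates the multiples of each of the degree $Q$ polynomials $N_z-F_\eta(\xi'\beta)D_z$. By the divisor rule, these polynomials have a common complex root $a_0$. That is,
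$$\phi\big(a_0e^{-\xi'\beta_0}\big)=F_\eta(\xi'\beta)\qquad\text{for all }\xi.$$
We have $a_0\neq0$, because $\phi(0)=1>F_\eta$. Since $F_\eta$ is strictly increasing, $\beta=\rho\beta_0$ for some $\rho$. Letting $\xi'\beta_0\to\infty$ shows that $\rho>0$.

The meromorphic functions $\phi(a_0e^{-u})$ and $F_\eta(\rho u)$ therefore coincide. Along each vertical line that contains poles, the poles of the first are $2\pi$ apart and those of the second are $2\pi/\rho$ apart. Hence $\rho=1$. Uniqueness of partial fractions in $e^{-u}$ gives $a_0>0$, $w=w_0$ and $\mu_q=\mu_{0,q}+\log a_0$. The normalization $\mu_1=0$ gives $a_0=1$, so $\theta=\theta_0$. ∎

### A.6 Proof of Corollary 1

Because $X$ is bounded, polynomials are dense in $L^2$ of its distribution. Finitely many monomials $Z$ therefore give $\mathbb E[Z(X)\otimes J(X)]$ full column rank.

The moment functions and their derivatives are bounded on compact parameter sets. By continuity, there are a ball and a constant $\delta>0$ with the following property. For every model $(\theta_1,G)$ near $(\theta_0,G_0)$, the population moments at any $\theta$ in the ball have norm at least $\delta\|\theta-\theta_1\|$. By boundedness and smoothness, the sample moments are within $O_p(n^{-1/2})$ of the population moments, uniformly in $\theta$ and in the model. This gives the uniform rate. Asymptotic normality follows by linearizing the first-order condition.

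In case (iii), take any $\theta\neq\theta_0$ in the compact set. By Theorem 1, the columns of $\Pi_T(X,\theta)$ span $\mathcal M_T(X,\theta)$ almost surely. By Theorem 3, $\mathbb E[\mathbf m(Y,X,\theta)\mid X]$ is then nonzero with positive probability. Some monomial gives a nonzero unconditional moment at $\theta$, and hence on a neighborhood of $\theta$. By compactness, finitely many monomials exclude all points outside the ball. ∎
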